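# Mixed Simultaneous Iterative Algorithms under Asynchronous Activation: A Sharp First-Moment Condition for Lipschitz Quasi-Pseudocontractive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed algorithm of Li, Zhou, and Che for the extended multiple-set split equality common fixed-point problem treats one family of demiclosed Lipschitz quasi-pseudocontractive operators in parallel and a second family cyclically. We let the $r$ operators of the second family be activated instead by independent renewal clocks with integer waiting times. If at most one clock has infinite mean waiting time, the iterates converge weakly to a solution almost surely. This cannot be improved in terms of tail bounds. For $r\ge3$, $L>1$, and any two nonincreasing nonsummable tail bounds, we construct clocks obeying these bounds and one infinite-dimensional problem with $L$-Lipschitz quasi-nonexpansive operators on which, for suitable admissible parameters, the iterates almost surely have no weak limit. Hence, for $r\ge3$, nonincreasing tail bounds guarantee almost sure weak convergence exactly when at most one of them is nonsummable.

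## 1. Introduction

In what follows, $H_1,H_2,H_3$ are real Hilbert spaces, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators. The split feasibility problem of Censor and Elfving [1] was generalized by Moudafi [2] to the search for fixed points $x,y$ of two operators with $Ax=By$. Zhao and Wang [3] treated two finite families of quasi-nonexpansive operators by mixing parallel and cyclic steps. Chang, Wang, and Qin [4] handled $L$-Lipschitz quasi-pseudocontractive operators through the transformations

$$U_i=(1-\xi)I+\xi S_i((1-\eta)I+\eta S_i),\qquad V_j=(1-\xi)I+\xi T_j((1-\eta)I+\eta T_j),\tag{1}$$

where $0<\xi<\eta<1/(1+\sqrt{1+L^2})$.

Li, Zhou, and Che [5] combined these ideas for the problem of finding

$$x\in\bigcap_{i=1}^p\operatorname{Fix}(S_i),\quad y\in\bigcap_{j=1}^r\operatorname{Fix}(T_j)\quad\text{with}\quad Ax=By\in K=\{h\le0\}.\tag{2}$$

With $\bar\omega_n=(Ax_n+By_n)/2$ and $\varsigma_n\in\partial h(\bar\omega_n)$, their scheme is

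$$\begin{aligned}
K_n&=\{z:h(\bar\omega_n)+\langle\varsigma_n,z-\bar\omega_n\rangle\le0\},&\omega_n&=P_{K_n}\bar\omega_n,\\
u_n&=x_n-\gamma_nA^*(Ax_n-\omega_n),&x_{n+1}&=\alpha_n^0u_n+\textstyle\sum_{i=1}^p\alpha_n^iU_iu_n,\\
v_n&=y_n-\gamma_nB^*(By_n-\omega_n),&y_{n+1}&=\beta_nv_n+(1-\beta_n)V_{j(n)}v_n.
\end{aligned}\tag{3}$$

They proved weak convergence for the cyclic order $j(n)=n\,(\mathrm{mod}\ r)+1$. This order forces the algorithm to wait for the slowest operator. It is natural to use each operator whenever it becomes available, and to ask how irregular the waiting times may then be.

For products of projections and of strongly nonexpansive operators, bounded waiting times are known to suffice [6, 7]. Tseng [8] obtained a weaker conclusion, on cluster points, for cycles of slowly growing length. Arbitrary orders were treated by Amemiya and Ando [9] for orthogonal projections and by Dye and Reich [10] for two nonlinear operators; see also [11, 12]. Among random orders, the closest result we know is that of Combettes and Pesquet [13], who proved almost sure weak convergence of block-coordinate iterations under independent, identically distributed activation. There, every block has a fixed positive chance of being used at the next step. A general renewal clock has no such property: given the past, it may be certain to stay silent for an arbitrarily long time.

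In this paper, we determine which bounds on the tails of independent renewal clocks guarantee convergence of (3).

- If all clocks but at most one have finite mean, then (3) converges weakly almost surely (Theorem 8).
- If $r\ge3$ and $L>1$, then any two nonincreasing nonsummable tail bounds, such as $1/((n+2)\log(n+2))$, admit clocks and a problem on which (3) almost surely fails to converge weakly (Theorem 10).

The operators in Theorem 10 are fixed before the clocks are sampled. They must therefore recover the past activations from the current iterate and predict the coming ones, with a Lipschitz constant arbitrarily close to 1.

Several tools are borrowed. The comparison of weak limits along stretches that omit an operator goes back to [9, 10], and its relation to polar cones was studied by Borodin and Kopecká [11]. Testing almost sure convergence on stopping times follows [14]. Prescribing an orbit and extending it by Kirszbraun's theorem follows Genel and Lindenstrauss [15]; see also [16].

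## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\Omega$ for the solution set of (2). For a set $Q$, let $Q^+=\{d:\langle d,c\rangle\ge0\text{ for all }c\in Q\}$.

**Definition 1.** Let $T:H\to H$ have a fixed point. It is *quasi-nonexpansive* if $\|Tx-c\|\le\|x-c\|$, and *quasi-pseudocontractive* if $\|Tx-c\|^2\le\|x-c\|^2+\|Tx-x\|^2$, for all $x\in H$ and $c\in\operatorname{Fix}(T)$. We call $T$ *demiclosed* if $x_k\rightharpoonup x$ and $Tx_k-x_k\to0$ imply $Tx=x$.

**Definition 2.** A *clock* with waiting time $\tau\in\{1,2,\dots\}$ rings at the partial sums of a sequence of independent copies of $\tau$. Given $r$ independent clocks with waiting times $\tau_1,\dots,\tau_r$, list all their rings chronologically, breaking ties by a fixed order of the labels. The resulting labels $j(0),j(1),\dots$ form the *control*.

The cyclic order corresponds to $\tau_j\equiv1$.

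**Lemma 3** (see [4]). *If $T_j$ is $L$-Lipschitz with $L\ge1$, quasi-pseudocontractive, and demiclosed, then $V_j$ in (1) is quasi-nonexpansive and demiclosed, and $\operatorname{Fix}(V_j)=\operatorname{Fix}(T_j)$. The same holds for $S_i$ and $U_i$.*

**Lemma 4** (Kirszbraun–Valentine; see [17]). *A Lipschitz map from a subset of a Hilbert space $H$ into $H$ extends to $H$ with the same constant.*

**Lemma 5** (see [18, Chapter XIII]). *If $\mathbb E\tau=\infty$, then the probability that the clock rings at time $n$ tends to $0$.*

**Lemma 6** (cf. [19]). *Every separable Hilbert space admits a map $\Phi$ into a separable Hilbert space with $\langle\Phi(X),\Phi(X')\rangle=e^{-\|X-X'\|^2/2}$. It is $1$-Lipschitz, and $\Phi(X)\rightharpoonup0$ as $\|X\|\to\infty$. For $d=\min\{1,\|X-X'\|\}$ and $s,s',\theta>0$,*

$$\|s\Phi(X)-s'\Phi(X')\|\ge\max\{|s-s'|,\ sd/2,\ s'd/2\},\tag{4}$$

$$\|\Phi(X+a)-\Phi(X)-\Phi(X'+a')+\Phi(X')\|\le2\|a\|d+\|a-a'\|,\tag{5}$$

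$$\|\Phi(X)+\theta(\Phi(X+a)-\Phi(X))-\Phi(X+\theta a)\|\le(\theta+\theta^2)\|a\|^2.\tag{6}$$

*Proof.* Let $\mathcal N$ be an isonormal Gaussian process, and put $\Phi(X)=e^{\mathrm i\mathcal N(X)}$ in complex $L^2$, regarded as a real Hilbert space. The kernel formula gives the Lipschitz bound and the weak convergence. It also gives (4), since $\Phi(X)$ has distance at least $\sqrt{1-e^{-d^2}}\ge d/2$ from the line through $\Phi(X')$.

The vector in (5) equals $(\Phi(X)-\Phi(X'))(\Phi(a)-1)+\Phi(X')(\Phi(a)-\Phi(a'))$. The modulus of the first product is at most $\min\{2,|\mathcal N(X-X')|\}\,|\mathcal N(a)|$. Now (5) follows from the Cauchy–Schwarz inequality and $\mathbb E\mathcal N(a)^4=3\|a\|^4$. The latter identity and Taylor's formula give (6). ∎

## 3. Main Results

We keep the hypotheses used in [5], apart from the order.

**Assumption 7.**

(i) The function $h:H_3\to\mathbb R$ is convex and subdifferentiable, $\partial h$ is bounded on bounded sets, and $\Omega\ne\emptyset$.

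(ii) All $S_i,T_j$ are $L$-Lipschitz with $L\ge1$, quasi-pseudocontractive, and demiclosed, and $U_i,V_j$ are given by (1).

(iii) For a constant $\delta>0$, we have $\alpha_n^i\ge\delta$ for $0\le i\le p$, $\sum_i\alpha_n^i=1$, $\delta\le\beta_n\le1-\delta$, and $\gamma_n\ge\delta$. With $a_n=Ax_n-\omega_n$ and $a_n'=By_n-\omega_n$,
$$\gamma_n(\|A^*a_n\|^2+\|B^*a_n'\|^2)\le(1-\delta)(\|a_n\|^2+\|a_n'\|^2).$$

(iv) The starting point is deterministic. The parameters and the subgradient at each step are functions of the rings up to the time of that step.

**Theorem 8.** *Let Assumption 7 hold, and let the control be generated by independent clocks of which at most one has infinite mean. Then, almost surely, the iterates of (3) satisfy $(x_n,y_n)\rightharpoonup(\tilde x,\tilde y)\in\Omega$ and $\omega_n\rightharpoonup A\tilde x=B\tilde y$.*

*Proof. Step 1: estimates valid for every control.* For $J\subset\{1,\dots,r\}$, let $\Omega_J$ be the solution set of (2) when only the $T_j$ with $j\in J$ are retained. Put $z_n=(x_n,y_n)$ and $\rho_n=\|a_n\|^2+\|a_n'\|^2$. Take $c=(x^*,y^*)\in\Omega_{\{j(n)\}}$ and $\omega^*=Ax^*\in K\subset K_n$. By the projection inequality,
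$$\langle z_n-c,(A^*a_n,B^*a_n')\rangle=\rho_n+2\langle\omega_n-\omega^*,\bar\omega_n-\omega_n\rangle\ge\rho_n.$$
Assumption 7(iii) now gives
$$\|(u_n,v_n)-z_n\|^2\le\gamma_n\rho_n,\qquad\|(u_n,v_n)-c\|^2\le\|z_n-c\|^2-\gamma_n\rho_n.$$
By Lemma 3 and the identity for the squared norm of a convex combination,

$$\|z_{n+1}-c\|^2\le\|z_n-c\|^2-\gamma_n\rho_n-\delta^2\sum_i\|U_iu_n-u_n\|^2-\delta^2\|V_{j(n)}v_n-v_n\|^2.\tag{7}$$

Taking $c\in\Omega$ shows that $\|z_n-c\|$ converges and that the subtracted terms tend to $0$. In particular, $z_{n+1}-z_n\to0$, $a_n\to0$, $a_n'\to0$, and $h(\bar\omega_n)\le\|\varsigma_n\|\,\|\bar\omega_n-\omega_n\|\to0$. By demiclosedness and the weak lower semicontinuity of $h$, every weak cluster point of $z_n$ along $\{n:j(n)=j\}$ lies in $\Omega_{\{j\}}$.

Moreover, at most one weak cluster point lies in $\Omega$. Indeed, if $c,c'$ are two such points, then $\langle z_n,c-c'\rangle$ converges, whence $c=c'$.

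Let $Z_t$ be the iterate after all rings at times at most $t$. Consecutive $Z_t$ are at most $r$ iterations apart, so $Z_{t+1}-Z_t\to0$.

*Step 2: meeting times.* For nonempty $J$, choose $j_J\in J$ so that all other clocks in $J$ have finite mean. Define:

- $e_J(t)$, the first time by which every clock in $J$ has rung strictly after $t$;
- $\mu_J(t)$, the first ring of clock $j_J$ at or after $e_J(t)$;
- $D_J(t)$, the least $m\ge0$ such that every clock in $J$ rings in $[\mu_J(t),\mu_J(t)+m]$.

Set $\Delta_\emptyset=0$ and
$$\Delta_J(t)=D_J(t)+\sum_{j\in J}\big[\Delta_{J\setminus\{j\}}(t)+\Delta_{J\setminus\{j\}}(e_J(t))\big].$$
We claim that

$$\lim_{N\to\infty}\sup_\sigma\mathbb P(\sigma<\infty,\ \Delta_J(\sigma)>N)=0,\tag{8}$$

where $\sigma$ ranges over the stopping times of the joint ring process.

Fix $j\in J\setminus\{j_J\}$. Condition on all the other clocks and on clock $j$ up to its first ring after $\sigma$. This determines $\mu_J(\sigma)$, which is no earlier than that ring, and clock $j$ starts afresh from that ring. To miss $[\mu_J(\sigma),\mu_J(\sigma)+m]$, it must ring at some time $\mu_J(\sigma)-i$ with $i\ge1$ and then wait longer than $i+m$. This has conditional probability at most $\sum_{i>m}\mathbb P(\tau_j>i)$, which tends to $0$ as $m\to\infty$. Thus (8) holds with $D_J$ in place of $\Delta_J$. Since $e_J(\sigma)$ is a stopping time, (8) follows by induction on $|J|$.

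*Step 3: comparison of weak limits.* Fix an outcome. Suppose that $s_k\to\infty$, $t_k\ge s_k$, $\Delta_J(s_k)$ is bounded, and only clocks in $J$ ring in the open intervals $(s_k,t_k)$. We claim that

$$Z_{s_k}\rightharpoonup w,\quad Z_{t_k}\rightharpoonup w'\quad\Longrightarrow\quad\|w-c\|\le\|w'-c\|\ \text{ for all }c\in\Omega.\tag{9}$$

We use induction on $|J|$, passing to subsequences freely. If $J=\emptyset$, then $w=w'$. Otherwise, put
$$s_k'=\min\{t_k,e_J(s_k)\},\qquad s_k''=\min\{t_k,\mu_J(s_k)\},$$
and let $Z_{s_k'}\rightharpoonup w_1$ and $Z_{s_k''}\rightharpoonup w_2$.

Some clock in $J$, which we may take independent of $k$, is silent in $(s_k,s_k')$. Hence $\|w-c\|\le\|w_1-c\|$ by induction. If $s_k'=t_k$ infinitely often, we are done. Otherwise $s_k'=e_J(s_k)$, and clock $j_J$ is silent in $(s_k',s_k'')$. Hence $\|w_1-c\|\le\|w_2-c\|$. Again we are done if $s_k''=t_k$ infinitely often.

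In the remaining case, $s_k''=\mu_J(s_k)<t_k$. As $D_J(s_k)$ is bounded, Step 1 gives $w_2\in\Omega_J$. By (7),
$$\|Z_{t_k-1}-w_2\|\le\|Z_{s_k''}-w_2\|.$$
Expand both squares about $c$ and use the convergence of $\|Z_t-c\|$. This yields $\langle w'-c,w_2-c\rangle\ge\|w_2-c\|^2$, so $\|w_2-c\|\le\|w'-c\|$. This proves (9).

Now take $J=\{1,\dots,r\}$, $t_k=\mu_J(s_k)$, and $\Delta=\Delta_J$. Then $w'\in\Omega$, and (9) with $c=w'$ gives $w=w'$. Consequently,

$$s_k\to\infty,\quad\sup_k\Delta(s_k)<\infty,\quad Z_{s_k}\rightharpoonup w\quad\Longrightarrow\quad w\in\Omega.\tag{10}$$

*Step 4: conclusion.* By Assumption 7(iv), the $Z_t$ are adapted and take countably many values, so they lie in a separable subspace. Suppose that weak convergence fails with positive probability. Then there are a vector $e$ and numbers $a<b$ such that
$$\mathcal E=\{\liminf\langle Z_t,e\rangle<a<b<\limsup\langle Z_t,e\rangle\}$$
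has positive probability. Let $\sigma_k$ and $\sigma_k'$ be the first times $t\ge k$ with $\langle Z_t,e\rangle<a$ and $\langle Z_t,e\rangle>b$, respectively. By (8), there is an $N$ such that each event
$$\mathcal E\cap\{\Delta(\sigma_k)\le N,\ \Delta(\sigma_k')\le N\}$$
has probability at least $\mathbb P(\mathcal E)/2$. Some outcome lies in infinitely many of these events. For that outcome, (10) produces two distinct weak cluster points in $\Omega$, contradicting Step 1.

Thus $z_n$ converges weakly almost surely. Every label occurs infinitely often, so the limit lies in $\Omega$. The assertion on $\omega_n$ follows from $a_n\to0$. ∎

**Remark 9.** For $r=2$, no moment condition is needed. If $J=\{1,2\}$, then $Z_{e_J(t)}$ is within two iterations of a use of each label. So Step 3 works with $\mu_J=e_J$ and $D_J=0$. Also, exchanging the two blocks gives the analogue of Theorem 8 for the second algorithm of [5].

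The next theorem, proved in Section 4, shows that Theorem 8 cannot be improved by weakening the tail bounds.

**Theorem 10.** *Let $r\ge3$, and let $F_1,F_2:\{1,2,\dots\}\to[0,1]$ be nonincreasing and nonsummable. There are independent clocks with*
$$\mathbb P(\tau_j>n)\le F_j(n)\quad(j=1,2),\qquad\tau_j\equiv1\quad(j\ge3),$$
*that have the following property. Let $L>1$, let $\xi,\eta$ be as in (1), and let $\beta\in(0,1)$ satisfy*

$$\theta:=\eta/\zeta\notin\mathbb Z,\qquad\text{where }\zeta:=(1-\beta)\xi(1+\eta).\tag{11}$$

*Then there are a problem (2) in separable spaces, with quasi-nonexpansive $T_j$, a starting point, and parameters with $\beta_n\equiv\beta$, such that Assumption 7 holds and $y_n$ almost surely has no weak limit.*

Condition (11) excludes only countably many $\beta$. The labels $1,2$ play no special role, since the order for ties is arbitrary. Theorems 8 and 10 therefore give the following.

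**Corollary 11.** *Let $r\ge3$, and let $F_1,\dots,F_r:\{1,2,\dots\}\to[0,1]$ be nonincreasing. The following are equivalent:*

*(i) Scheme (3) converges weakly almost surely whenever Assumption 7 holds and the independent clocks satisfy $\mathbb P(\tau_j>n)\le F_j(n)$ for all $j,n$.*

*(ii) At most one of the series $\sum_nF_j(n)$ diverges.*

In particular, the first moment in Theorem 8 cannot be replaced by $\mathbb E\psi(\tau_j)<\infty$ for any $\psi\ge0$ with $\psi(n)=o(n)$. To see this, set $n_0=1$ and choose $n_k\ge2n_{k-1}$ with $\max_{n\le n_k}\psi(n)\le2^{-k}n_k$. Put $F(n)=1/n_k$ for $n_{k-1}\le n<n_k$. This bound is nonsummable, and every waiting time obeying it has a finite $\psi$-moment.

Theorem 10 concerns tail bounds. It does not assert that every pair of infinite-mean clocks fails, and it does not cover $L=1$.

## 4. Examples

We now construct the examples of Theorem 10. Lemmas 12 and 13 provide two clocks that alternate predictably. Lemma 14 provides a nonconvergent path adapted to this alternation. Lemmas 15 and 16 turn a nonanticipating motion along the path into an orbit of fixed operators.

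**Lemma 12.** *Let $F:\{1,2,\dots\}\to[0,1]$ be nonincreasing and nonsummable. There is a waiting time $\tau$ with $\mathbb E\tau=\infty$ and $\mathbb P(\tau>n)\le\min\{F(n),1/n\}$ such that*
$$\mathbb P(\tau=\ell(n)\mid\tau>n)\to1\quad(n\to\infty),$$
*where $\ell(n)$ is the least possible value of $\tau$ exceeding $n$.*

*Proof.* By Cauchy condensation, $\min\{F(n),1/n\}$ is nonsummable, so assume $F(n)\le1/n$. Put $n_i=\#\{n:F(n)\ge2^{-i}\}$. Then $n_i\to\infty$ and $\sum_{i\ge0}2^{-i}n_i\ge\sum_nF(n)=\infty$.

For each $m$, the first series diverges on some residue class modulo $m$. Taking successive finite pieces of these classes, we obtain $1\le i_1<i_2<\cdots$ with $i_{k+1}-i_k\to\infty$ and $\sum_k2^{-i_k}n_{i_k}=\infty$. We may assume $n_{i_1}\ge2$.

Place mass $2^{-i_k}-2^{-i_{k+1}}$ at $n_{i_k}$, adding masses if points coincide, and place the remaining mass at $1$. The mean is infinite. If $k$ is least with $n_{i_k}>n$, then $\mathbb P(\tau>n)=2^{-i_k}\le F(n)$. The conditional probability in the statement is at least $1-2^{i_k-i_{k+1}}$. ∎

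Let clocks 1 and 2 be independent, with laws as in Lemma 12. For convenience, count time $0$ as a ring of both when measuring ages and distances. Put $\nu_i=1$ for odd $i$ and $\nu_i=2$ for even $i$. Given a deterministic time $t_0$, define:

- $t_i$, the first ring of clock $\nu_i$ strictly after $t_{i-1}$;
- $\hat t_i=t_{i-1}-a+\ell(a)$, where $a$ is the time elapsed at $t_{i-1}$ since the last ring of clock $\nu_i$, and $\ell$ refers to that clock;
- $\operatorname{sep}_i$, the distance from $t_i$ to the set of rings of clock $\nu_{i+1}$.

The prediction $\hat t_i$ is known at time $t_{i-1}$, and $t_{i+1}-t_i\ge\operatorname{sep}_i$.

**Lemma 13.** *For each fixed $i\ge0$, as $t_0\to\infty$, we have $\operatorname{sep}_i\to\infty$ in probability and $\mathbb P(\hat t_{i+1}=t_{i+1})\to1$.*

*Proof.* Let $\bar u(n)$ be the supremum, over both clocks and all times at least $n$, of the probability of a ring. By Lemma 5, $\bar u(n)\to0$.

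For $i=0,1$, the time $t_i\ge t_0$ is independent of clock $\nu_{i+1}$. Hence $\mathbb P(\operatorname{sep}_i\le D)\le(2D+1)\bar u(t_0-D)$. For $i\ge2$, clock $\nu_{i+1}$ starts afresh at $t_{i-1}$, independently of $t_i-t_{i-1}$. So, for $D'>D$,
$$\mathbb P(\operatorname{sep}_i\le D)\le\mathbb P(\operatorname{sep}_{i-1}\le D')+(2D+1)\bar u(D'-D).$$
Induction proves the first assertion.

Given the rings up to $t_i$, the current waiting time of clock $\nu_{i+1}$ has the law of $\tau$ conditioned on $\tau>a$, where $a\ge\operatorname{sep}_i$. The second assertion follows from Lemma 12. ∎

Let $(b_1,b_2,\dots)=(1,3,2,3,1,3,2,3,\dots)$. Thus $b_{2i-1}=\nu_i$ and $b_{2i}=3$.

**Lemma 14.** *There are a separable Hilbert space $E$, closed convex subsets $Q_1,Q_2,Q_3$ of its unit ball containing $0$, and polygonal paths $q_0^m,\dots,q_{2M_m}^m$ $(m\ge1)$ in that ball, such that:*

*(i) $q_{2M_m}^m=q_0^{m+1}$, $q_0^m\to0$, and $q_1^m$ converges to a nonzero vector;*

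*(ii) $q_i^m-q_{i-1}^m\in Q_{b_i}^+$;*

*(iii) if $y_k\rightharpoonup y$, where $y_k$ lies on side $i_k$ of path $m_k\to\infty$, then $y\in Q_3$, and $y\in Q_j$ if $b_{i_k}=j$ for all $k$.*

*Proof.* Let $I_1$ and $I_2$ consist of the nonnegative integers congruent to $0,1$ and to $2,3$ modulo $4$, respectively. Let $I_3=I_1\cup I_2$. Note that $i-1,i\in I_{b_i}$. We first construct $w_0=0$, $w_1\ne0$, $w_2,\dots$ with $w_i\rightharpoonup0$ and

$$\langle d_i,w_l\rangle\ge0\quad\text{for }l\in I_{b_i},\qquad\text{where }d_i=w_i-w_{i-1}.\tag{12}$$

Apply Lemma 6 to $\mathbb R$, and let $E_0$ be the target space. Put
$$c_k=\exp\Big(\sum_{i<k}i^{-2}\Big)\,\Phi\Big(\sum_{i<k}i^{-1}\Big).$$
The kernel formula gives $c_k\rightharpoonup0$, $\langle c_k,c_l\rangle>0$, and $\langle c_{k+1}-c_k,c_l\rangle>0$ for $l\ge k$. Let $E=E_0\oplus\ell^2$, and let $(f_i)$ be the standard basis of $\ell^2$.

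At stage $k$, we have $w_1,\dots,w_N$ such that:

(a) $\langle d_i,w_l\rangle>0$ for $1\le i,l\le N$ whenever $l\in I_{b_i}$ or $l=N$;

(b) $\langle d_i,c_l\rangle>0$ for $i\le N$ and $l>k$;

(c) $w_i\in E_0+\operatorname{span}\{f_1,\dots,f_i\}$, with a nonzero $f_i$-coefficient;

(d) $w_N=c_k+\epsilon f_N$, where $0<\epsilon\le1/k$ and $\epsilon^2<\langle c_{k+1}-c_k,c_k\rangle$.

We start with $k=N=1$, defining $w_1$ by (d). To advance, put $g=c_{k+1}-w_N$. Then $\langle g,w_N\rangle>0$, and $\langle g,c_l\rangle>0$ for $l>k$.

By (c), the inner products with $w_1,\dots,w_N$ can be prescribed arbitrarily and determine a unique vector in $\operatorname{span}\{f_1,\dots,f_N\}$. Define $\phi_1,\phi_2,\phi_3$ in this span by $\langle\phi_j,w_N\rangle=0$ and, for $1\le l<N$,
$$\langle\phi_j,w_l\rangle=\begin{cases}\Lambda,&l\in I_j,\\-2\Lambda,&l\notin I_j.\end{cases}$$
Each $l$ belongs to exactly two of the $I_j$, so $\phi_1+\phi_2+\phi_3=0$. Hence the vectors $g_j=g/3+\phi_j$ sum to $g$.

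For large $\Lambda$, we have $\langle g_j,w_l\rangle>0$ for $l\in I_j$, $1\le l\le N$. Each $g_j$ also has positive inner product with $w_N$ and with all $c_l$, $l>k$. Consequently, the finitely many vectors $d_1,\dots,d_N,g_1,g_2,g_3$ have positive inner product with every point of some neighborhood $\mathcal O$ of the segment $[w_N,c_{k+1}]$.

Starting from $w_N$, make $4P$ further steps, with the step of index $i$ equal to

$$g_{b_i}/P\ \text{ if }b_i\ne3,\qquad g_3/(2P)\ \text{ if }b_i=3.\tag{13}$$

They end at $c_{k+1}$. For large $P$, they stay in $\mathcal O$ and within $1/k$ of the segment. Then (a) and (b) hold at stage $k+1$.

Now add $\epsilon'f_i$ to each new point of index $i$. For small $\epsilon'>0$, this preserves the finitely many strict inequalities (a), leaves (b) unchanged, and gives (c) and (d). All new points lie within $3/k$ of $[c_k,c_{k+1}]$. Thus $w_i\rightharpoonup0$, and (12) holds.

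Rescale so that $\|w_i\|\le1/4$, and let $Q_j=\overline{\operatorname{conv}}(\{0\}\cup\{w_l:l\in I_j\})$. Then $d_i\in Q_{b_i}^+$.

By Mazur's lemma, $W_m=\operatorname{conv}\{w_l:l\ge4m\}$ contains a point $\bar w_m$ of norm at most $2^{-m-2}$. The difference $\bar w_m-w_{4m}$ is a finite nonnegative combination of the $d_i$. Write it as $g_1+g_2+g_3$ with $g_j\in Q_j^+$. Follow $w_0,\dots,w_{4m}$ and continue to $\bar w_m$ by the steps (13), with $P$ so large that the continuation stays within $2^{-m-2}$ of $W_m$. Translate this whole path by $-\sum_{m'\ge m}\bar w_{m'}$, and call its vertices $q_i^m$.

These vertices lie in the unit ball and satisfy (i) and (ii). A side of index $i\le4m$ is within $2^{-m}$ of $Q_{b_i}\subset Q_3$. Every other side is within $2^{-m}$ of $W_m$, and any choice of points of $W_m$ tends weakly to $0$. This proves (iii). ∎

**Lemma 15.** *Let $L>1$ and $0<\epsilon\le\min\{1,L-1\}/643$. In a Hilbert space $H$, let $Q$ be a nonempty closed convex subset of the unit ball. Let $\Gamma$ be a nonempty subset of the ball of radius $3$ with $\operatorname{dist}(\Gamma,Q)\ge1$. Suppose that $v:\Gamma\to H$ is $\epsilon$-Lipschitz, $\|v\|\le\epsilon$, and:*

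*(a) $\langle v(y),c-y\rangle\ge\|v(y)\|^2$ for $y\in\Gamma$ and $c\in Q$;*

*(b) if $y_k\in\Gamma$, $y_k\rightharpoonup y$, and $v(y_k)\to0$, then $y\in Q$.*

*Then $I+v$ extends to an $L$-Lipschitz, demiclosed, quasi-nonexpansive $T:H\to H$ with $\operatorname{Fix}(T)=Q$.*

*Proof.* Extend $v$ by Lemma 4 and compose with the projection onto the ball of radius $\epsilon$. Put
$$\chi(y)=\min\{1,2\operatorname{dist}(y,\Gamma)\},\qquad G=(1-\chi)v+64\epsilon\chi(P_Q-I),\qquad T=I+G.$$
Then $G=v$ on $\Gamma$ and $G=0$ on $Q$. Where $\chi<1$, we have $\operatorname{dist}(y,Q)\ge1/2$ and $\|c-y\|\le9/2$ for $c\in Q$. Since $I-P_Q$ is nonexpansive, $\chi(P_Q-I)$ is $10$-Lipschitz. Thus $G$ is $643\epsilon$-Lipschitz, and $T$ is $L$-Lipschitz.

Fix $c\in Q$. The function $\Psi(y,f)=\langle f,c-y\rangle-\|f\|^2$ is concave in $f$. Where $\chi<1$, comparison with nearby points of $\Gamma$ gives
$$\Psi(y,v(y))\ge-8\epsilon\operatorname{dist}(y,\Gamma)=-4\epsilon\chi(y).$$
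The projection inequality gives $\Psi(y,64\epsilon(P_Qy-y))\ge32\epsilon\operatorname{dist}(y,Q)^2$ for all $y$. Therefore

$$\Psi(y,G(y))\ge16\epsilon\chi(y)\operatorname{dist}(y,Q)^2.\tag{14}$$

In particular, $\|Ty-c\|\le\|y-c\|$.

Suppose that $y_k\rightharpoonup y$ and $G(y_k)\to0$. By (14), a subsequence satisfies either $\operatorname{dist}(y_k,Q)\to0$ or $\operatorname{dist}(y_k,\Gamma)\to0$. In the first case, $y\in Q$ by weak closedness. In the second, $y\in Q$ by (b) and the Lipschitz continuity of $G$. Hence $T$ is demiclosed and $\operatorname{Fix}(T)=Q$. ∎

For finite words over $\{1,\dots,r\}$, let $|\pi|$ denote length, and let $\pi j$ be $\pi$ followed by $j$. We write $\preceq$ and $\prec$ for the prefix and proper prefix relations.

**Lemma 16.** *For $L,\xi,\eta,\beta$ as in Theorem 10, there is $\lambda\in(0,1/2)$ with the following property.*

*Let $\mathcal W$ be a prefix-closed set of words in which every letter occurs. Let $Q_1,\dots,Q_r$ be closed convex subsets of the unit ball of a separable Hilbert space $E$, each containing $0$. Let points $q_\pi$ in that ball and numbers $s_\pi>0$ be given for $\pi\in\mathcal W$. Assume:*

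*(i) whenever $\pi j\in\mathcal W$,*
$$|\log(s_{\pi j}/s_\pi)|\le\lambda,\qquad\|q_{\pi j}-q_\pi\|\le\lambda s_\pi,\qquad q_{\pi j}-q_\pi\in Q_j^+;$$

*(ii) $\sum_{\pi'\preceq\pi}s_{\pi'}^2\le\lambda^2$ for all $\pi$, and $\inf_\pi(|\pi|+1)s_\pi>0$;*

*(iii) if $\pi_kj\in\mathcal W$, $|\pi_k|\to\infty$, and $q_{\pi_k}\rightharpoonup q$, then $q\in Q_j$.*

*Then some separable Hilbert space $H\supset E$ carries $L$-Lipschitz, demiclosed, quasi-nonexpansive operators $T_j$ with $\operatorname{Fix}(T_j)=Q_j$, and points $Y_\pi$ of norm at most $2$, such that*

$$P_EY_\pi=q_\pi,\qquad Y_{\pi j}=\beta Y_\pi+(1-\beta)V_jY_\pi\quad(\pi j\in\mathcal W).\tag{15}$$

*Proof.* Take $\kappa>0$ small and $\lambda=\kappa^3$. All constants $C$ and all implied constants depend only on $\theta$ and $\zeta$.

*Step 1: recording the word.* Let $n(\pi)\in\mathbb N_0^r$ count the letters of $\pi$. In $\mathbb R^r\oplus\ell^2(\mathbb N_0^r)$, with standard bases $(e_j)$ and $(f_n)$, define
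$$X_\emptyset=0,\qquad X_{\pi j}=X_\pi+a_{\pi,j},\qquad a_{\pi,j}=(\kappa e_j,\kappa^2f_{n(\pi)}).$$
Put $d_{\pi\pi'}=\min\{1,\|X_\pi-X_{\pi'}\|\}$. Words with different counts have $d_{\pi\pi'}\ge\kappa$. Distinct words with equal counts have proper prefixes of equal length with different counts. Hence, for $\pi\ne\pi'$,

$$d_{\pi\pi'}\ge\kappa^2,\qquad\|a_{\pi,j}-a_{\pi',j}\|\le2\kappa d_{\pi\pi'}.\tag{16}$$

Inspection of the $j$th coordinate gives, for all $\pi,\pi'$,

$$\|X_\pi+\theta a_{\pi,j}-X_{\pi'}\|\ge\kappa\operatorname{dist}(\theta,\mathbb Z).\tag{17}$$

*Step 2: the points $Y_\pi$.* Let $\Phi$ be the map of Lemma 6 for this space, and let $\varphi$ be the corresponding map for $\mathbb R$. In the direct sum $H$ of $E$ and the two target spaces, put
$$Y_\pi=(q_\pi,\ \rho_\pi\varphi(\vartheta_\pi),\ s_\pi\Phi(X_\pi)),$$
where
$$\vartheta_\pi=\lambda\sum_{\pi'\prec\pi}s_{\pi'},\qquad\rho_\pi=\Big(4-\|q_\pi\|^2-\sum_{\pi'\preceq\pi}s_{\pi'}^2\Big)^{1/2}\in[3/2,2].$$
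Then

$$\|Y_{\pi j}\|^2=\|Y_\pi\|^2-s_\pi^2.\tag{18}$$

As $|\pi|\to\infty$, both $\vartheta_\pi$ and $\|X_\pi\|$ tend to infinity. So the last two components of $Y_\pi$ tend weakly to $0$.

Fix $j$, consider only words with $\pi j\in\mathcal W$, and write $D_\pi=Y_{\pi j}-Y_\pi$. By (i) and the bound $s_{\pi j}\le\lambda$, the quantities $q,\rho,\vartheta,s$ each change by $O(\lambda s_\pi)$ from $\pi$ to $\pi j$. Hence

$$D_\pi=\big(0,0,s_\pi[\Phi(X_{\pi j})-\Phi(X_\pi)]\big)+O(\kappa^3s_\pi),\qquad\|D_\pi\|\le C\kappa s_\pi.\tag{19}$$

For $\pi\ne\pi'$, put $\bar s=\max\{s_\pi,s_{\pi'}\}$. By (5), (16), (19), and then (4),

$$\|D_\pi-D_{\pi'}\|\le2\kappa|s_\pi-s_{\pi'}|+6\kappa\bar sd_{\pi\pi'}+C\kappa^3\bar s\le C\kappa\|Y_\pi-Y_{\pi'}\|.\tag{20}$$

*Step 3: the intermediate points.* Put $Y_\pi'=Y_\pi+\theta D_\pi$. For small $\kappa$, (20) gives $\|Y_\pi'-Y_{\pi'}'\|\ge\frac12\|Y_\pi-Y_{\pi'}\|$.

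By (6) and (19), the third component of $Y_\pi'$ is $s_\pi\Phi(X_\pi+\theta a_{\pi,j})+O(\kappa^2s_\pi)$. Thus (4), (11), and (17) give
$$\|Y_\pi'-Y_{\pi'}\|\ge\tfrac14\kappa s_\pi\operatorname{dist}(\theta,\mathbb Z)$$
for small $\kappa$. Together with (19), this implies $\|Y_\pi-Y_{\pi'}\|\le C\|Y_\pi'-Y_{\pi'}\|$.

It follows from (20) that
$$v(Y_\pi)=v(Y_\pi')=D_\pi/\zeta$$
defines a $C\kappa$-Lipschitz map, bounded by $C\kappa$, on $\Gamma=\{Y_\pi,Y_\pi':\pi j\in\mathcal W\}$.

*Step 4: extension.* For small $\kappa$, the set $\Gamma$ lies in the ball of radius $3$ and has distance at least $1$ from $E$. By (18), $-2\langle D_\pi,Y_\pi\rangle=s_\pi^2+\|D_\pi\|^2$. By (i), $\langle D_\pi,c\rangle\ge0$ for $c\in Q_j$. So, for $y\in\{Y_\pi,Y_\pi'\}$ and small $\kappa$,
$$\langle v(y),c-y\rangle\ge\zeta^{-1}\big(s_\pi^2/2-\theta\|D_\pi\|^2\big)\ge\|v(y)\|^2.$$
This is condition (a) of Lemma 15.

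By (18), every $D_\pi$ is nonzero. Hence $v(y_k)\to0$ forces the lengths of the corresponding words $\pi_k$ to tend to infinity, and $y_k-Y_{\pi_k}\to0$. Step 2 and (iii) now give condition (b).

Lemma 15 provides $T_j$. Since $(1-\eta)Y_\pi+\eta T_jY_\pi=Y_\pi'$, we obtain $V_jY_\pi=Y_\pi+\xi(1+\eta)D_\pi/\zeta$. This gives (15). ∎

**Example 17** (proof of Theorem 10). Choose clocks 1 and 2 by Lemma 12, and let the others ring at every time. Take $\lambda$ from Lemma 16 and the paths from Lemma 14. Set $Q_j=Q_3$ for $j>3$. We first obtain divergence with probability at least $1-\varepsilon$, for any given $\varepsilon\in(0,1)$.

*Step 1: a good event.* Proceed successively through $m=1,2,\dots$, writing $M=M_m$. Choose a perfect square $N=N_m$ so large that $R=R_m=N^{3/2}$ satisfies $R\ge\max\{N+2,1/\lambda\}$ and

$$\frac{MN(2+\log R)}R\le2^{-m-1}\varepsilon,\qquad r(M+2)(R+1)\Big(\frac{15}{\lambda N}\Big)^2\le2^{-m-1}\lambda^2.\tag{21}$$

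Choose a large deterministic $t_0^m$, and define $t_i=t_i^m$ as in Lemma 13. Consider the conditions:

(a) $\operatorname{sep}_i>2R$ for $0\le i\le M+1$; $\hat t_i=t_i$ for $1\le i\le M+1$; and, if $m>1$, $t_0^m>t^{m-1}_{M_{m-1}+1}$.

(b) Clock $\nu_i$ rings at least $N$ times in $[t_i,t_i+R]$ for $1\le i\le M$.

By Lemma 13, we can choose $t_0^m$ so that (a) fails with probability at most $2^{-m-1}\varepsilon$. Since $\mathbb E\min\{\tau_j,R+1\}\le2+\log R$, Markov's inequality and (21) give the same bound for (b). Thus the event $\mathcal G$ that (a) and (b) hold for every $m$ has probability at least $1-\varepsilon$. Let $\mathcal W$ be the set of prefixes of the controls arising on $\mathcal G$.

*Step 2: the motion.* For an outcome in $\mathcal G$, start a point at $q_0^1$. During the times $[t_0^m,t_0^{m+1})$, move it along path $m$ as follows, for $i=1,\dots,M$:

- Traverse side $2i-1$ in $N$ equal steps, at the first $N$ rings of clock $\nu_i$ from $t_i$ onward.
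- Traverse side $2i$ in $N$ equal steps, at the rings of clock 3 at times $t_{i+1}-N,\dots,t_{i+1}-1$.

At every other ring, the point stays where it is. By (a) and (b), the traversals occur in the correct order. Let $q_\pi$ be the position after the prefix $\pi$.

The point is on side $2i-1$ during $[t_i,t_{i+1}-N)$, when clock $\nu_{i+1}$ is silent. During $[t_{i+1}-N,t_{i+1})$, both clocks 1 and 2 are silent, by (a). Hence, whenever clock $j\in\{1,2\}$ rings, the point is either on a side with label $j$ or at an endpoint of the current path. Since the $t_0^m$ are deterministic, the index of the current path tends to infinity with $|\pi|$, uniformly on $\mathcal G$. Lemma 14 therefore gives condition (iii) of Lemma 16 and the cone condition in (i).

*Step 3: the numbers $s_\pi$.* Let $t(\pi)$ be the number of 3's in $\pi$, minus one. Put $s_\pi=s(t(\pi))$, where for $t\ge-1$,

$$s(t)=\max\Big\{\frac{\lambda}{2r(t+1+1/\lambda)},\ \sup_m\ \max_{0\le i\le M_m+1}\frac{15}{\lambda N_m}e^{-|t-t_i^m|/R_m}\Big\}.\tag{22}$$

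The function $\log s$ is $\lambda$-Lipschitz, and the first term gives the lower bound in Lemma 16(ii).

At most $r$ prefixes of one control have the same value of $t(\pi)$, and $\sum_{t\in\mathbb Z}e^{-2|t|/R}\le R+1$. Thus the first term in (22) contributes at most $\lambda^2/2$ to $\sum s_\pi^2$ along a control. By (21), the remaining terms together contribute at most $\lambda^2/2$.

Each nonzero step has length at most $2/N$ and occurs within time $R$ of some $t_i$. The letter following $\pi$ occurs at time $t(\pi)+1$ or $t(\pi)+2$. So the prefix preceding such a step satisfies $\lambda s_\pi\ge15e^{-2}/N\ge2/N$. This verifies the remaining inequalities of Lemma 16.

*Step 4: $q_\pi$ and $s_\pi$ depend only on $\pi$.* Clock 3 rings at every time, and ties have a fixed order. Hence $\pi$ determines the times of its letters and all rings up to time $t=t(\pi)$.

Call $t_i^m$ *announced* if $i=0$ or $t_{i-1}^m\le t$. Since $t_i^m=\hat t_i^m$ on $\mathcal G$, induction on $i$ shows that $\pi$ determines which times are announced and what their values are. Every traversal that begins by time $t+2$ is scheduled by an announced time. So $\pi$ determines $q_\pi$.

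If $t_i^m$ is not announced, then $t<t_{i-1}^m<t_i^m$, and its term in (22) is smaller than that of $t_{i-1}^m$. Thus only announced times affect $s(t)$, and $\pi$ determines $s_\pi$.

Lemma 16 now applies. On $\mathcal G$, the iteration

$$y_0=Y_\emptyset,\qquad y_{n+1}=\beta y_n+(1-\beta)V_{j(n)}y_n\tag{23}$$

has an $E$-component that visits every $q_0^m$ and every $q_1^m$. By Lemma 14(i), it has no weak limit.

*Step 5: probability one.* Carry out the construction with $\varepsilon=2^{-l}$ for each $l\ge1$, using the same clocks. This gives $H^{(l)}$, $T_j^{(l)}$, and $y_0^{(l)}$. On $H_2=\bigoplus_lH^{(l)}$, define
$$(T_jy)_l=2^{-l}T_j^{(l)}(2^ly_l),\qquad y_0=(2^{-l}y_0^{(l)})_l.$$
Every $T_j^{(l)}$ fixes $0$. It follows coordinatewise that $T_j$ is well defined, $L$-Lipschitz, quasi-nonexpansive, and demiclosed. The recursion in (23) also acts coordinatewise, so the probability that it converges weakly is at most $2^{-l}$ for every $l$.

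Finally, take $H_1=H_3=\mathbb R$, $A=I$, $B=0$, $S_i=I$, $h\equiv-1$, $x_0=1$, $\gamma_n=1$, and $\alpha_n^i=1/(p+1)$. Then $(0,0)\in\Omega$, and Assumption 7 holds for small $\delta$. Scheme (3) gives $x_n=2^{-n}$, while $y_n$ follows the recursion in (23). Hence $y_n$ almost surely has no weak limit. ∎

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] A. Moudafi, "Alternating CQ-algorithm for convex feasibility and split fixed-point problems," *Journal of Nonlinear and Convex Analysis*, vol. 15, pp. 809–818, 2014.

[3] J. Zhao and S. Wang, "Mixed iterative algorithms for the multiple-set split equality common fixed-point problems without prior knowledge of operator norms," *Optimization*, vol. 65, pp. 1069–1083, 2016.

[4] S.-S. Chang, L. Wang, and L.-J. Qin, "Split equality fixed point problem for quasi-pseudo-contractive mappings with applications," *Fixed Point Theory and Applications*, vol. 2015, article 208, 2015.

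[5] M. Li, X. Zhou, and H. Che, "Mixed simultaneous iterative algorithms for the extended multiple-set split equality common fixed-point problem with Lipschitz quasi-pseudocontractive operators," research article, Hindawi, 2019.

[6] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, pp. 367–426, 1996.

[7] K. Barshad, A. Gibali, and S. Reich, "Unrestricted Douglas-Rachford algorithms for solving convex feasibility problems in Hilbert space," arXiv:2204.00275, 2022.

[8] P. Tseng, "On the convergence of the products of firmly nonexpansive mappings," *SIAM Journal on Optimization*, vol. 2, pp. 425–434, 1992.

[9] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 26, pp. 239–244, 1965.

[10] J. M. Dye and S. Reich, "Unrestricted iterations of nonexpansive mappings in Hilbert space," *Nonlinear Analysis*, vol. 18, pp. 199–207, 1992.

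[11] P. A. Borodin and E. Kopecká, "Weak limits of consecutive projections and of greedy steps," *Proceedings of the Steklov Institute of Mathematics*, vol. 319, 2022.

[12] R. Eskandari and M. S. Moslehian, "Convergence of random products of projections under infinite-periodic selections," arXiv:2609.13957, 2026.

[13] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM Journal on Optimization*, vol. 25, pp. 1221–1248, 2015.

[14] D. G. Austin, G. A. Edgar, and A. Ionescu Tulcea, "Pointwise convergence in terms of expectations," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 30, pp. 17–26, 1974.

[15] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[16] H. H. Bauschke and Tran Thanh Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

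[17] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd edition, Wiley, 1968.

[19] I. J. Schoenberg, "Metric spaces and positive definite functions," *Transactions of the American Mathematical Society*, vol. 44, pp. 522–536, 1938.
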